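\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}

\title{Cat States Determine the Copy Exponent of Certification\\
with Finitely Many Single-Qubit Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

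\begin{document}
\maketitle

\begin{abstract}
Gupta, He, and O'Donnell certify any pure $n$-qubit state from $O(n)$ copies, using single-qubit bases chosen adaptively from the whole Bloch sphere. We determine how much of this survives when only finitely many bases are available. For every fixed finite set of bases whose axes span $\mathbb{R}^3$, the worst-case copy complexity at constant infidelity is $\kappa^{-n+o(n)}$, where $\kappa<1$ is given by a one-qubit formula. Superpositions of two product states already force this exponent. For adaptive Pauli measurements the answer is $(3/2)^{n/2+o(n)}$. The same method gives $(4/\pi)^{n+o(n)}$ for single-qubit measurements planned in advance without knowledge of the target. These upper bounds are information-theoretic and are stated for non-tolerant certification.

We also let the algorithm design its own list of $K\geq 3$ bases for each qubit after seeing the target. The worst-case copy complexity at infidelity $1/2$ is then $\exp(\Theta(n/K^2))$, up to polynomial factors. So $\Theta(\sqrt{n/\log n})$ bases per qubit are necessary and sufficient for polynomial copy complexity.
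\end{abstract}

\section{Introduction}

In \emph{quantum state certification}, one holds a description of a pure $n$-qubit target $\psi$ and copies of an unknown lab state $\rho$, and must check that the two agree. An algorithm \emph{$\eps$-certifies} $\psi$ if it accepts when $\rho=\kb{\psi}$ and rejects when $\bra{\psi}\rho\ket{\psi}\leq 1-\eps$, erring with probability at most $\delta$ in either case. Throughout, $0<\eps<1$, and $\delta=1/3$ unless it appears explicitly. Copies are measured one after another, and classical computation is free.

Gupta, He, and O'Donnell~\cite{GHO26} proved that $O(n/\eps)$ copies and single-qubit measurements are enough for any target. Their algorithm computes a qubit's basis from the outcomes on earlier qubits, and that basis can point anywhere on the Bloch sphere. They also proved that some targets need $2^{\Omega(n)}$ copies if each qubit's basis is settled before the copy is measured, and they asked how much adaptivity is required.

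Between one basis per qubit and a continuum lies an apparatus that switches adaptively among finitely many bases. The standard example measures the Pauli operators $X,Y,Z$. This is enough to certify Haar-typical targets from few copies, even without adaptivity~\cite{HPS24,CLS26}. For worst-case targets, the known Pauli upper bounds come from fidelity estimation: $O(2^n)$ copies~\cite{FL11}, $o(2^n)$ copies~\cite{ADLY26}, and, in the report~\cite[\S10.30.56]{Sen26}, $O(2^{0.7716n})$ copies. That report also announces an exponential lower bound for Pauli measurements. To our knowledge, the optimal exponent was not known for any finite set of bases with spanning axes.

We find it for all such sets. (If the axes lie in a plane, two orthogonal states have the same statistics, and certification is impossible in general.) For distributions $p,q$ and $0<s<1$, let $Q_s(p,q)=\sum_o p_o^{1-s}q_o^s$ be their Chernoff overlap. Write $M(\alpha)$ for the outcome distribution of a measurement $M$ on a state $\alpha$. For a finite set $\calA$ of single-qubit measurements, put
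\[
 \kappa(\calA)=\inf_{\alpha,\beta}\ \inf_{0<s<1}\ \max_{M\in\calA}\ Q_s\big(M(\alpha),M(\beta)\big),
\]
where $\alpha,\beta$ range over pure states of \emph{one} qubit.

\begin{maintheorem}
Fix a finite set $\calA$ of single-qubit bases whose axes span $\mathbb{R}^3$. Then $\kappa=\kappa(\calA)$ lies in $(0,1)$. For every $\eta>0$, the following hold for algorithms that measure each qubit in a basis from $\calA$, choosing the bases and the order of the qubits adaptively.
\begin{itemize}
\item Every pure $n$-qubit state can be $\eps$-certified from $O_{\calA,\eta}\big(\kappa^{-n}e^{\eta n}\eps^{-2}\ln(2/\delta)\big)$ copies.
\item For fixed $\eps$ and all large $n$, some cat state $(\alpha^{\otimes n}+\beta^{\otimes n})/\sqrt2$ needs at least $\kappa^{-n}e^{-\eta n}/18$ copies, even if the algorithm also adapts across copies.
\end{itemize}
In particular, for fixed $\eps$ the worst-case copy complexity is $\kappa^{-n+o(n)}$.
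\end{maintheorem}

The lower bound has a familiar cause: the relative phase of a cat state affects only those outcomes that fail to reveal the branch. The substance of the theorem is that no target, however entangled, is exponentially harder than this example. We also evaluate the exponent in two standard models. Call an algorithm \emph{oblivious} if it samples the measurement procedures for all its copies in advance, independently of the target. It may use any single-qubit bases and may adapt within a copy.

\begin{theorem}\label{thm:values}
For fixed $\eps$, the worst-case copy complexity of $\eps$-certification is
\begin{enumerate}
\item[(a)] $(3/2)^{n/2+o(n)}$ for adaptive Pauli measurements;
\item[(b)] $(4/\pi)^{n+o(n)}$ for oblivious algorithms. The upper bound measures every qubit in an independent random basis.
\end{enumerate}
\end{theorem}

These rates are about $2^{0.292n}$ and $2^{0.349n}$. Given~\cite{Sen26}, we claim no priority for the lower bound in~(a); the contribution there is the matching upper bound. Limitations of local random measurements were studied in~\cite{CZ25}. Part~(b) also shows that the nonadaptive lower bound of~\cite{GHO26} cannot be raised above $(4/\pi)^{n+o(n)}$.

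A cat state is hard only for an apparatus that is misaligned with it. One might therefore hope that a few bases suffice if they are tailored to the target. Say that an algorithm has \emph{$K$ settings} if, before each copy, it assigns each qubit a list of at most $K$ bases, and then measures the copy adaptively from these lists. The lists may depend on the target and on the outcomes from earlier copies.

\begin{theorem}\label{thm:settings}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For all $n,K\geq1$, there is a pure $n$-qubit state that no algorithm with $K$ settings can $\frac12$-certify from fewer than $(c/K)e^{cn/K^2}$ copies. This remains true if, when choosing its lists, the algorithm sets aside up to $n/4$ qubits to be measured last by an arbitrary adaptive joint measurement.
\item[(b)] For each $K\geq3$, one fixed set of $K$ bases $\eps$-certifies every pure $n$-qubit state from $O\big(n^2e^{Cn/K^2}\eps^{-2}\ln(2/\delta)\big)$ copies.
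\end{enumerate}
\end{theorem}

The model in the lower bound of~\cite{GHO26} corresponds to $K=1$. Theorem~\ref{thm:settings} keeps the cost superpolynomial for all $K=o(\sqrt{n/\log n})$, with no limit on the number of adaptive rounds, and shows that this range is the largest possible.

\paragraph{Techniques and credit.}
For the upper bound in the Main Theorem, we replace the lab state by one random vector and try to keep it from becoming parallel to the target as qubits are measured. Some block of qubits always holds essentially classical information about the span of these two vectors. This is the ``quantum Darwinism'' of Brand\~ao, Piani, and Horodecki~\cite{BPH15}, and we use the conditioning proof of~\cite{BH13,BPH15}. The task then becomes classical: measure the block while keeping the posterior variance of a hidden variable large. Proposition~\ref{prop:variance}, which does this at the exact Chernoff rate, is the main new step.

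The state in Theorem~\ref{thm:settings}(a) adapts the random superposition of product states from~\cite{GHO26}; related states hide phases from shallow nonadaptive circuits in~\cite{Du26}. Part~(b) combines the test of~\cite{GHO26} with quasiprobability sampling, as in~\cite{PWB15}.

\paragraph{Future directions.}
We do not quantify the $o(n)$ terms. Is the copy complexity in the Main Theorem at most $\kappa^{-n}\mathrm{poly}(n)$? What is the exponent for nonadaptive algorithms that may look at the target? Finally, our measurements all have rank one, and we do not know whether a one-qubit formula exists for noisy measurements.

\section{The Algorithm}

This section proves the upper bounds.

\subsection{Menus and Decision Trees}

\begin{definition}
A \emph{measurement} is a finite list of nonzero vectors $e_o\in\mathbb{C}^2$ with $\sum_o\kb{e_o}=I$. A \emph{menu} $\calA$ is a finite set of measurements whose operators $\kb{e_o}$ together span the Hermitian $2\times2$ matrices. For $0<\nu\leq1$, the menu is \emph{$\nu$-safe} if there is $\lambda\in(0,1]$ such that, for every qubit state $\xi$, some $M\in\calA$ satisfies
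\[
 \sum_{o:\ M(\xi)_o\geq\lambda}\kb{e_o}\succeq\nu I.
\]
\end{definition}

A set of bases as in the Main Theorem is a $1$-safe menu. Indeed, no state is an eigenstate along two nonparallel axes, so by compactness one of the two gives both outcomes probability at least some $\lambda>0$. We need $\nu<1$ only for Theorem~\ref{thm:values}(b). Through Section~\ref{sec:analysis}, fix a $\nu$-safe menu with $k$ vectors in total, and let $\kappa=\kappa(\calA)$. Constants may depend on the menu and on $\eta$.

\begin{definition}
A \emph{tree} is a deterministic decision tree in which each internal node applies a measurement from $\calA$ to an unmeasured qubit. It is \emph{full} if every path measures all qubits. A node $w$ determines a product vector $e_w$ on the measured qubits. We write $\psi_w=(\bra{e_w}\otimes I)\psi$ and $\rho_w=(\bra{e_w}\otimes I)\rho(\ket{e_w}\otimes I)$ for the unnormalized states left at $w$, and $P_\rho(w)=\Tr\rho_w$ for the probability of reaching it.
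\end{definition}

\begin{lemma}\label{lem:mixed}
We have $\kappa>0$. Also, $\max_M Q_s(M(\xi),M(\xi'))\geq\kappa$ for all mixed qubit states $\xi,\xi'$ and all $0<s<1$.
\end{lemma}
\begin{proof}
Note that $Q_s(p,q)\geq\sum_o\min(p_o,q_o)$. If $\kappa=0$, compactness gives $\alpha,\beta$ such that every vector of the menu is orthogonal to one of them. This contradicts the spanning condition.

For the second claim, choose a chord of the Bloch sphere with endpoints $\alpha,\beta$ such that $\xi=(1-a)\alpha+a\beta$ and $\xi'=(1-b)\alpha+b\beta$ as density matrices, with $0\leq a\leq b\leq1$. Then
\begin{equation}\label{eq:chord}
 (\xi,\xi')=(b-a)(\alpha,\beta)+(1-b)(\alpha,\alpha)+a(\beta,\beta).
\end{equation}
The function $Q_s$ is jointly concave, at most $1$, and equal to $1$ on identical distributions. Hence $Q_s(M(\xi),M(\xi'))\geq Q_s(M(\alpha),M(\beta))$ for every $M$.
\end{proof}

The next lemma gives two ways to avoid distinguishing a pair of many-qubit states. The first is an adaptive form of the usual change-of-measure argument for the Chernoff exponent.

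\begin{lemma}\label{lem:overlap}
Let $\eta>0$ and let $L$ be sufficiently large. For any two $L$-qubit states $\sigma,\sigma'$:
\begin{enumerate}
\item[(a)] some full tree has $\sum_w\min\{P_\sigma(w),P_{\sigma'}(w)\}\geq(\kappa e^{-\eta})^L$;
\item[(b)] some full tree has $\sum_w\min\{\lambda^{-L}P_\sigma(w),P_{\sigma'}(w)\}\geq\nu^L$.
\end{enumerate}
Both sums are over leaves.
\end{lemma}
\begin{proof}
(a) Put $C=\ln(1/\kappa)$. A \emph{plan} is a finitely supported distribution on pairs $(M,r)$, where $M\in\calA$ and $r$ is a distribution on the outcomes of $M$. Its \emph{cost} at a qubit state $\xi$ is $\E\KL(r\|M(\xi))$.

We claim that every pair $\xi,\xi'$ has a plan with both costs at most $C$. Consider the points $(\KL(r\|M(\xi)),\KL(r\|M(\xi')))$ with $r$ supported on outcomes possible under both states. Their convex hull is compact and, by Lemma~\ref{lem:mixed}, nonempty. If it misses $(-\infty,C]^2$, separation gives $s\in[0,1]$ with $(1-s)x+sy>C$ on the hull. By compactness we may take $0<s<1$. But for $M$ from Lemma~\ref{lem:mixed} and $r\propto M(\xi)^{1-s}M(\xi')^s$, this expression equals $-\ln Q_s(M(\xi),M(\xi'))\leq C$. The claim follows.

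On a neighborhood of $(\xi,\xi')$, the same plan has both costs at most $C+\eta/3$, and its log-likelihood ratios are bounded on the supports of its distributions $r$. Finitely many such neighborhoods cover all pairs. So every pair has a plan with costs at most $C+\eta/3$ and log-likelihood ratios bounded by one constant.

Build a random tree that measures the qubits in order. At each node reachable under both $\sigma$ and $\sigma'$, independently draw $(M,r)$ from the plan for the two conditional states of the next qubit, and measure $M$. Act arbitrarily elsewhere. Let $R$ be the leaf distribution obtained by following the distributions $r$; it stays on nodes reachable under both states. With $X=\ln(R(w)/P_\sigma(w))$ and $X'=\ln(R(w)/P_{\sigma'}(w))$,
\[
 \sum_w\min\{P_\sigma(w),P_{\sigma'}(w)\}\geq\E_{w\sim R}e^{-\max(X,X')}.
\]
Over the choice of both the tree and $w$, each of $X,X'$ is a sum of $L$ bounded increments with conditional means at most $C+\eta/3$. For large $L$, Azuma's inequality puts both below $(C+2\eta/3)L$ with probability at least $1/2$. So some tree achieves $\frac12e^{-(C+2\eta/3)L}\geq(\kappa e^{-\eta})^L$.

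(b) Measure the qubits in order, using the measurement that safety provides for the next qubit's conditional state under $\sigma$. Consider the leaves along which every outcome has conditional $\sigma$-probability at least $\lambda$. Each has $P_\sigma(w)\geq\lambda^L$, and their total $\sigma'$-probability is at least $\nu^L$.
\end{proof}

\subsection{The Algorithm and Its Key Step}

For vectors $\psi\neq0$ and $\phi$ with Gram matrix $G$, define their \emph{separation} by
\[
 \Sep(\psi,\phi)=\min_{z\in\mathbb{C}}\frac{\|\phi-z\psi\|^2}{\|\psi\|^2}=\frac{\det G}{G_{00}^2}.
\]
The key step measures all but a constant number of qubits while preserving separation.

\begin{theorem}\label{thm:key}
For every $\eta>0$ there is $n_0$ with the following property. Let $\psi,\phi$ be linearly independent $n$-qubit vectors with $\|\psi\|=1$. There are a tree leaving at most $n_0$ qubits unmeasured at each leaf, and a set $\mathcal{G}$ of its leaves with $\psi_w\neq0$, such that
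\[
 \sum_{w\in\mathcal{G}}\|\psi_w\|^2\geq(\kappa\nu e^{-\eta})^n,
 \qquad
 \Sep(\psi_w,\phi_w)\geq(\nu e^{-\eta})^n\Sep(\psi,\phi)\quad\text{for all }w\in\mathcal{G}.
\]
\end{theorem}

The proof is in Section~\ref{sec:analysis}. We first derive the algorithm from it, starting with the passage from a mixed lab state to one vector. When $\psi_w\neq0$, let $\Pi_w$ project onto the orthogonal complement of $\psi_w$.

\begin{lemma}\label{lem:gauss}
Suppose $\bra\psi\rho\ket\psi\leq1-\eps$, and put $\Gamma=2\ln(32(k+1)^n)$. There is a vector $\phi$ with $\Sep(\psi,\phi)\geq\eps/2$ such that $\|\Pi_w\phi_w\|^2\leq\Gamma\Tr(\Pi_w\rho_w)$ at every node $w$ of every tree for which $\psi_w\neq0$.
\end{lemma}
\begin{proof}
Let $\phi=\rho^{1/2}g$ for a standard complex Gaussian vector $g$. Then $X_w=\|\Pi_w\phi_w\|^2$ has mean $\Tr(\Pi_w\rho_w)$. If the mean is zero, $X_w$ vanishes. Otherwise $Y=X_w/\E X_w$ is a convex combination of exponential variables of mean $1$, so $\E e^{Y/2}\leq2$ and $\E Y^2\leq2$ by convexity. There are at most $(k+1)^n$ possibilities for the measured set and the vector $e_w$. Hence some upper bound fails with probability at most $2(k+1)^ne^{-\Gamma/2}=1/16$. At the root, $X_w=\Sep(\psi,\phi)$ has mean at least $\eps$. By Paley--Zygmund, it is at least $\eps/2$ with probability at least $1/8$.
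\end{proof}

\begin{proposition}\label{prop:single}
For every $\eta>0$ there is $c>0$ such that, whenever $\bra\psi\rho\ket\psi\leq1-\eps$, some full tree has
\[
 1-Q_{1/2}(P_\psi,P_\rho)\geq h,\qquad\text{where } h=c\,\eps^2(\kappa\nu^3e^{-\eta})^n.
\]
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:key}, with parameter $\eta/4$, to the vector from Lemma~\ref{lem:gauss}. Fix $w\in\mathcal{G}$, and write $p=\|\psi_w\|^2$, $q=\Tr\rho_w$, and $\Delta=\rho_w-\kb{\psi_w}$. Then
\[
 \|\Delta\|_1\geq\Tr(\Pi_w\rho_w)\geq\zeta p,\qquad\text{where }\zeta=\frac{\eps(\nu e^{-\eta/4})^n}{2\Gamma}\leq1.
\]
Also $\|\Delta\|_1\geq|p-q|$, so $p+q\leq3\|\Delta\|_1/\zeta$.

Finish by measuring each remaining qubit with a uniformly random member of $\calA$, recording the choices. This measurement is informationally complete on at most $n_0$ qubits. So the two subprobability distributions $P,P'$ of records below $w$ satisfy $\|P-P'\|_1\geq c_0\|\Delta\|_1$ for a constant $c_0>0$. By Cauchy--Schwarz,
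\[
 \sum\big(\sqrt P-\sqrt{P'}\big)^2\geq\frac{\|P-P'\|_1^2}{2(p+q)}\geq\frac{c_0^2\zeta^2p}{6}.
\]
Summing over $\mathcal{G}$, the average of $1-Q_{1/2}(P_\psi,P_\rho)$ over the random completions is at least $c_0^2\zeta^2(\kappa\nu e^{-\eta/4})^n/12$. Fix a completion that attains the average, and use $\Gamma^2=O(e^{\eta n/4})$.
\end{proof}

This tree depends on $\rho$. We remove the dependence with the standard minimax construction of tests for convex hypotheses (see~\cite{LeC86}). The set $\mathcal{F}=\{\rho:\bra\psi\rho\ket\psi\leq1-\eps\}$ is convex and compact, there are finitely many full trees, and $Q_{1/2}(P_\psi,P_\rho)$ is concave and continuous in $\rho$. By the minimax theorem, there is one distribution $\mathcal{D}$ on full trees such that
\[
 Q_{1/2}(\mathsf P_\psi,\mathsf P_\rho)\leq1-h\quad\text{for all }\rho\in\mathcal{F},
\]
where $\mathsf P_\rho$ is the law of the record $(\calT,w)$ with $\calT\sim\mathcal{D}$.

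Let $\rho^*\in\mathcal{F}$ maximize the left side. Then $\mathsf P_{\rho^*}$ is positive on the support of $\mathsf P_\psi$. Otherwise, mixing in a full-rank member of $\mathcal{F}$ with small weight $t$ would gain $\Omega(\sqrt t)$ and lose $O(t)$. Define $f=\sqrt{\mathsf P_\psi/\mathsf P_{\rho^*}}$ on that support and $f=0$ elsewhere.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1.} Take $N=\lceil h^{-1}\ln(1/\delta)\rceil$ copies.
\begin{enumerate}
\item Measure each copy with an independent tree from $\mathcal{D}$, obtaining records $x_1,\dots,x_N$.
\item Accept if and only if $\prod_i f(x_i)\geq1$.
\end{enumerate}}}
\end{center}

Under the target, $\E[1/f]=Q_{1/2}(\mathsf P_\psi,\mathsf P_{\rho^*})\leq1-h$. For $\rho\in\mathcal{F}$, first-order optimality of $\rho^*$ gives $\sum f\cdot(\mathsf P_\rho-\mathsf P_{\rho^*})\leq0$, so $\E f\leq1-h$ under $\rho$. Markov's inequality bounds both error probabilities by $(1-h)^N\leq\delta$. Thus any $\nu$-safe menu certifies every target from
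\begin{equation}\label{eq:upper}
 O\big((\kappa\nu^3)^{-n}e^{\eta n}\eps^{-2}\ln(2/\delta)\big)
\end{equation}
copies. With $\nu=1$, this is the upper bound in the Main Theorem.

\subsection{Analysis of the Key Step (Proof of Theorem~\ref{thm:key})}\label{sec:analysis}

We begin with a problem about a classical hidden variable.

\begin{proposition}\label{prop:variance}
For every $\eta>0$ there are arbitrarily large $m$ with the following property. Let $t$ be drawn from a distribution $\pi$ on a finite set, let $\theta_t\in\mathbb{C}$ have variance $1$, and let $\sigma_t$ be $m$-qubit states. There is a full tree such that, when it is applied to $\sigma_t$, with probability at least $(\kappa\nu e^{-\eta})^m$ the posterior variance of $\theta_t$ is at least $(\nu e^{-\eta})^m$.
\end{proposition}

It would not suffice to apply Lemma~\ref{lem:overlap}(a) once to the two tails of $\theta$. On leaves where the tails are balanced, values between them might carry nearly all the posterior mass. We therefore work in phases. We pay the Chernoff rate only while the tails are substantial, and use Lemma~\ref{lem:overlap}(b) once they have become light.

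\begin{proof}
Replace $\theta$ by its real or imaginary part, whichever has variance at least $1/2$. This can only reduce posterior variances. For a measure $\mu$ on the indices $t$, with total mass $|\mu|$, and for $0<r\leq1$, define
\[
 W_r(\mu)=\min\Big\{r^2|\mu|,\ \min_{z\in\mathbb{R}}\sum_t\mu(t)\,(|\theta_t-z|-r)_+^2\Big\}.
\]
The ratio $W_r(\mu)/|\mu|$ is at most $1$, and at most the variance of $\theta$ under $\mu/|\mu|$. The triangle inequality in $L^2(\pi)$ and $1/\sqrt2-1/4>1/4$ give $W_{1/4}(\pi)=1/16$. A node $v$ carries the measure $\mu_v(t)=\pi(t)P_{\sigma_t}(v)$, whose mass is the probability of reaching $v$.

Choose $L$ so that Lemma~\ref{lem:overlap} holds with parameter $\eta/3$ and $64\leq e^{\eta L/3}$. Each phase measures the next $L$ qubits.

\emph{One phase.} Suppose $W=W_r(\mu_v)>0$, and put $\Lambda=r^2|\mu_v|/W\geq1$. Let $z$ be a median of $\theta$ under $\mu_v$, and set
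\[
 a_t=(r/4)^2\,\mathbf{1}[\theta_t\leq z],\qquad b_t=(\theta_t-z-r)_+^2.
\]
After reflecting $\theta$ if necessary, $\sum_t\mu_v(t)b_t\geq W/2$. Also $\sum_t\mu_v(t)a_t\geq r^2|\mu_v|/32=\Lambda W/32$. For every measure $\mu$,
\begin{equation}\label{eq:twosides}
 W_{r/4}(\mu)\geq\min\Big\{\sum_t\mu(t)a_t,\ \sum_t\mu(t)b_t\Big\}.
\end{equation}
Indeed, $(r/4)^2\geq a_t$ always. The quantity $(|\theta_t-z'|-r/4)_+^2$ is at least $a_t$ for all $t$ if $z'\geq z+r/2$, and at least $b_t$ for all $t$ otherwise.

Let $\sigma^a$ and $\sigma^b$ be the normalized marginals, on the next $L$ qubits, of $\sum_t\pi(t)a_t(\sigma_t)_v$ and $\sum_t\pi(t)b_t(\sigma_t)_v$. By~\eqref{eq:twosides}, every leaf $w$ of a tree on those qubits satisfies
\[
 W_{r/4}(\mu_{vw})\geq\frac W{32}\min\{\Lambda P_{\sigma^a}(w),P_{\sigma^b}(w)\}.
\]
Use the tree from Lemma~\ref{lem:overlap}(a) if $\Lambda<\lambda^{-L}$, and the tree from Lemma~\ref{lem:overlap}(b) otherwise. Then $\sum_wW_{r/4}(\mu_{vw})\geq2gW$, where in the two cases respectively
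\[
 g=g_1=\frac{(\kappa e^{-\eta/3})^L}{64},\qquad g=g_2=\frac{\nu^L}{64}.
\]
\emph{Keep} the nodes $vw$ of positive probability for which
\[
 \frac{W_{r/4}(\mu_{vw})}{|\mu_{vw}|}\geq g\,\frac{W}{|\mu_v|}.
\]
Since $\sum_w|\mu_{vw}|=|\mu_v|$, the other nodes contribute at most $gW$ to the sum. So the kept nodes contribute at least $gW$.

\emph{All phases.} Start at the root with radius $r_0=1/4$. After $j$ phases the radius is $r_j=4^{-j-1}$. Continue as above below the kept nodes, and arbitrarily elsewhere. Put $c_1=g_1\lambda^L\leq1/64$. We claim that every node $v$ kept after $j$ phases has
\[
 W_{r_j}(\mu_v)/|\mu_v|\geq c_1g_2^{\,j}.
\]
This holds at the root. A phase of the second kind preserves it by the rule for keeping nodes. A phase of the first kind starts with ratio $r_j^2/\Lambda>\lambda^Lr_j^2$, so its kept nodes have ratio at least $c_1r_j^2\geq c_1g_2^{\,j+1}$.

After $J$ phases we have measured $m=JL$ qubits. Every kept leaf has posterior variance at least $c_1g_2^J\geq c_1(\nu e^{-\eta/3})^m$. The total probability of the kept leaves is at least the sum of their values $W_{r_J}$, which is at least
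\[
 \tfrac1{16}\min(g_1,g_2)^J\geq\tfrac1{16}(\kappa\nu e^{-2\eta/3})^m.
\]
Both required bounds hold for all large $J$.
\end{proof}

Next we locate a block on which the quantum problem is close to this classical one. The lemma is a version of the result of~\cite{BPH15}; we include the short proof.

\begin{lemma}\label{lem:darwin}
Let $\omega$ be a state on a qubit $A$ and $R$ disjoint blocks of $m$ qubits. For some block $B$ there is a separable state $\widetilde\omega$ on $AB$ with $\widetilde\omega_A=\omega_A$ and $\|\omega_{AB}-\widetilde\omega\|_1\leq2\cdot3^{m+1}/\sqrt R$.
\end{lemma}
\begin{proof}
Imagine measuring every qubit in a uniformly random Pauli basis. Let $X$ be the six-valued result on $A$, and $Y_j$ the results on block $j$. The chain rule gives $\sum_jI(X;Y_j\mid Y_{<j})\leq\ln6<2$. Let $B$ be a block $j$ whose term is at most $2/R$, and let $\omega^y$ be the state of $AB$ given $Y_{<j}=y$. By Pinsker's and Jensen's inequalities, the outcome distributions of $\omega^y$ and $\omega_A^y\otimes\omega_B^y$ have average $\ell_1$ distance at most $2/\sqrt R$. Any state equals the expectation of $\bigotimes_i(3\kb{o_i}-I)$ over its outcomes $o$, and each of these operators has trace norm $3^{m+1}$. So $\widetilde\omega=\E_y\omega_A^y\otimes\omega_B^y$ works.
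\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Take $m$ from Proposition~\ref{prop:variance} with parameter $\eta/2$, large enough that $e^{\eta m/2}\geq9$. Put
\[
 p=(\kappa\nu e^{-\eta/2})^m,\qquad V=(\nu e^{-\eta/2})^m,\qquad p_0=\frac{p}{2k^m},\qquad\tau=\frac{Vp_0^2}{8}.
\]
Choose $R\geq2$ with $2\cdot3^{m+1}/\sqrt R<\tau$, and let $n_0=mR$.

It suffices to prove the following for independent $\psi,\phi$ on at least $n_0$ qubits: some tree of depth $m$ has leaves, carrying at least a $(\kappa\nu e^{-\eta})^m$ fraction of $\|\psi\|^2$, on which the separation is at least $(\nu e^{-\eta})^m\Sep(\psi,\phi)$. We can then repeat this step below those leaves until fewer than $n_0$ qubits remain, and continue arbitrarily below all other leaves.

This statement is unchanged by rescaling either vector or by adding a multiple of $\psi$ to $\phi$. So assume that $\psi,\phi$ are orthonormal. Add a fictitious qubit $A$, and let $\omega$ be the state $(\ket0\psi+\ket1\phi)/\sqrt2$, so that $\omega_A=I/2$. Lemma~\ref{lem:darwin} gives a block $B$ and a separable $\widetilde\omega$ with $\|\omega_{AB}-\widetilde\omega\|_1<\tau$. Write $\widetilde\omega$ as a finite mixture of products that are pure on $A$. An arbitrarily small rotation of $\widetilde\omega$ on $A$ makes all these pure states differ from $\ket1$, and preserves the marginal and the distance bound. We may therefore write
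\[
 2\widetilde\omega=\sum_t\pi(t)\begin{pmatrix}1&\overline{\theta_t}\\ \theta_t&|\theta_t|^2\end{pmatrix}\otimes\sigma_t
\]
with $\pi(t)\geq0$ and states $\sigma_t$. Since $2\widetilde\omega_A=I$, the weights $\pi$ form a distribution, under which $\theta$ has mean $0$ and variance $1$.

Measure $B$ with the tree from Proposition~\ref{prop:variance}. At a leaf $w$, define the $2\times2$ matrices
\[
 G=2\bra{e_w}\omega_{AB}\ket{e_w},\qquad\widetilde G=2\bra{e_w}\widetilde\omega\ket{e_w}.
\]
They differ by at most $2\tau$ in operator norm. The matrix $G$ is the transpose of the Gram matrix of $\psi_w,\phi_w$. In the classical problem, $\widetilde G_{00}$ is the probability of $w$ and $\det\widetilde G/\widetilde G_{00}^2$ is the posterior variance.

There are at most $k^m$ leaves. So those with posterior variance at least $V$ and $\widetilde G_{00}\geq p_0$ have total classical probability at least $p/2$. On each of them, $\Tr\widetilde G\leq2$ implies that the least eigenvalue of $\widetilde G$ is at least $Vp_0^2/2=4\tau$. Hence $\frac12\widetilde G\preceq G\preceq\frac32\widetilde G$. These leaves therefore have total $\psi$-probability at least $p/4$ and separation $\det G/G_{00}^2\geq V/9$. The choice $e^{\eta m/2}\geq9$ finishes the proof.
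\end{proof}

\subsection{Pauli Bases and Random Bases}

The next two propositions, with~\eqref{eq:upper}, give the upper bounds in Theorem~\ref{thm:values}.

\begin{proposition}\label{prop:pauli}
$\kappa(\{X,Y,Z\})=\sqrt{2/3}$.
\end{proposition}
\begin{proof}
The Bloch vectors $\pm(1,1,1)/\sqrt3$ have $Q_{1/2}=\sqrt{2/3}$ in all three bases. Conversely, given any two states, along some Pauli axis their outcome means $x,y$ satisfy $x^2+y^2\leq2/3$. We show that this basis has $Q_s\geq\sqrt{2/3}$ for all $s$.

Relabel the outcomes so that $y\leq x$. By the argument in~\eqref{eq:chord}, enlarging the interval $[y,x]$ cannot increase $Q_s$. So we may assume $x=x(t)$ and $y=-x(-t)$, where $x(t)=\sqrt{(1+t)/3}$ and $|t|\leq1$. The relative entropy between $\pm1$ variables with means $u$ and $x$ is
\[
 d(u,x)=\varphi(u)-\tfrac12\ln(1-x^2)-u\artanh x,\qquad\varphi(u)=\sum_{j\geq1}\frac{u^{2j}}{2j(2j-1)}.
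\]
Jensen's inequality gives $-\ln Q_s\leq(1-s)d(u,x)+s\,d(u,y)$ for every $u$. Let $A(t)=\artanh x(t)$ and $b=1/(4A(0))=0.3796\ldots$, and take $u=bt$. Since $d(u,y)=d(-u,-y)$, it is enough to show that for $|t|\leq1$ the quantity
\[
 d(bt,x(t))-\tfrac12\ln\tfrac32=\varphi(bt)+\Big[-\tfrac12\ln\big(1-\tfrac t2\big)-\tfrac t4\Big]-bt\big(A(t)-A(0)\big)
\]
is at most zero. From the power series, $\varphi(bt)\leq\varphi(b)t^2\leq0.075t^2$, and the bracket is at most
\[
 t^2/16+\big(\tfrac12\ln2-\tfrac5{16}\big)|t|^3\leq0.0625t^2+0.035|t|^3.
\]
For $|t|<1$ we have
\[
 A'(t)=\frac{\sqrt3}4\Big(1-\frac{3t^2}4+\frac{t^3}4\Big)^{-1/2}\geq\frac{\sqrt3}4\Big(1+\frac{t^2}4\Big),
\]
so $bt(A(t)-A(0))\geq0.164t^2+0.013t^4$. The quantity is thus at most $t^2(-0.0265+0.035|t|-0.013t^2)$. The factor in parentheses increases with $|t|\in[0,1]$ and is negative at $|t|=1$.
\end{proof}

\begin{proposition}
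There are menus consisting of a single measurement, namely measurement in a random basis, for which $\nu\to1$ and $\kappa\to\pi/4$.
\end{proposition}
\begin{proof}
Take a fine, antipodally symmetric partition of the Bloch sphere, with normalized areas $a_j>0$ and distinct, symmetrically chosen representatives $v_j$. The operators $a_j(I+v_j\cdot\vec\sigma)$, where $\vec\sigma=(X,Y,Z)$, describe measurement in a random basis. For small enough $\lambda$, no state gives two outcomes probability below $\lambda$. So the menu is $\nu$-safe with $\nu=1-2\max_ja_j$.

For unit Bloch vectors $u,u'$, the overlap $Q_s$ is a Riemann sum for $\E_v(1+u\cdot v)^{1-s}(1+u'\cdot v)^s$, with $v$ uniform on the sphere. The integrands are bounded by $2$ and equicontinuous outside small caps around $-u,-u'$. So the sums converge uniformly in $u,u',s$ as the partition is refined. Both $(1+u\cdot v)/2$ and $(1+u'\cdot v)/2$ are uniform on $[0,1]$. By the rearrangement inequality, followed by symmetrization and AM--GM, the expectation is at least
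\[
 2\int_0^1x^{1-s}(1-x)^s\,dx\geq2\int_0^1\sqrt{x(1-x)}\,dx=\frac\pi4.
\]
Equality holds for $u'=-u$ and $s=1/2$.
\end{proof}

With such a menu, all full trees perform the same product measurement. Algorithm~1 is then nonadaptive and oblivious, since the target is used only in postprocessing.

\subsection{A Growing Number of Bases}

\begin{proof}[Proof of Theorem~\ref{thm:settings}(b)]
We first give a version of the test of~\cite{GHO26} that uses only $Z$ and equatorial axes, except on one qubit. Starting from $\psi^{\varnothing}=\psi$, define unit vectors for binary strings $x$ of length less than $n$ by
\[
 \psi^x=a_0\ket0\psi^{x0}+a_1\ket1\psi^{x1},\qquad\phi^x=a_1\ket0\psi^{x0}-a_0\ket1\psi^{x1}.
\]
Here $a_0,a_1\geq0$ depend on $x$, and $\psi^{xb}$ is an arbitrary unit vector if $a_b=0$. By induction on $n$, the vectors $\ket x\phi^x$ form an orthonormal basis of $\psi^\perp$.

Pick $j\in[n]$ uniformly and measure the first $j-1$ qubits in the $Z$ basis, obtaining $x$. Then measure qubits $j+1,\dots,n$ in order. For each, use an equatorial axis orthogonal to the difference of its conditional Bloch vectors under $\psi^{x0}$ and $\psi^{x1}$. These two states then have the same outcome distribution. Hence, after any outcome string $\ell$, the one-qubit vectors $\psi^x_\ell$ and $\phi^x_\ell$ are orthogonal and have equal norm. Measure qubit $j$ in the basis they define, and reject on the second outcome. At nodes where these vectors vanish, act arbitrarily.

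For each $j$, the rejection projector kills $\psi$ and fixes every $\ket x\phi^x$ with $|x|=j-1$. So the test never rejects the target, and rejects $\rho$ with probability at least $(1-\bra\psi\rho\ket\psi)/n$.

Our $K$ bases are $Z$ and $K-1$ equally spaced equatorial ones. The convex hull of their signed axes contains the equatorial disc of radius $c_K=\cos\frac{\pi}{2K-2}\geq1/\sqrt2$, and hence the ball of radius $1/\sqrt3$. Suppose $v$ is a unit vector and $cv$ lies in the hull, with $c>0$. Measure along a random signed axis of mean $cv$, obtaining $b\in\{\pm1\}$. With probability $(1+c)/2$ report $b$ with weight $1/c$, and otherwise report $-b$ with weight $-1/c$. The weighted operator for the report $b$ is
\[
 \frac{1+c}{2c}\cdot\frac{I+bc\,v\cdot\vec\sigma}2-\frac{1-c}{2c}\cdot\frac{I-bc\,v\cdot\vec\sigma}2=\frac{I+b\,v\cdot\vec\sigma}2.
\]
Run the test on these reports, using $c=c_K$ after position $j$ and $c=1/\sqrt3$ at position $j$. The product of the weights and the rejection indicator is an unbiased estimate of the ideal rejection probability. Its magnitude is at most $\sqrt3\,c_K^{-n}=\sqrt3\,e^{O(n/K^2)}$. Compare its empirical mean with $\eps/(2n)$ and apply Hoeffding's inequality.
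\end{proof}

\section{Lower Bounds}

We may assume that all trees are full, because an algorithm can ignore outcomes. We use the standard inequality $d_{\mathrm{TV}}\leq\sqrt{1-Q_{1/2}^2}$.

\subsection{The Cat States}

\begin{lemma}\label{lem:cat}
Suppose $\psi_\pm=(a\pm b)/\sqrt2$ are unit vectors. For every full tree and $0<s<1$,
\[
 1-Q_{1/2}(P_{\psi_+},P_{\psi_-})\leq\sum_w|a_w|^{2(1-s)}|b_w|^{2s}.
\]
\end{lemma}
\begin{proof}
The left side is $\frac14\sum_w(|a_w+b_w|-|a_w-b_w|)^2\leq\sum_w\min(|a_w|^2,|b_w|^2)$.
\end{proof}

\begin{proof}[Proof of the lower bound in the Main Theorem]
Some Bloch vector $u$ is orthogonal to none of the axes of $\calA$, and the pair $\pm u$ shows that $\kappa<1$. Choose $\alpha,\beta,s$ such that $\kappa'=\max_MQ_s(M(\alpha),M(\beta))$ is less than $\min(1,\kappa e^\eta)$. Then $|\ip\alpha\beta|<1$. Adjust the phase of $\beta$ so that $\ip\alpha\beta^n$ has zero real part. The vectors $\psi_\pm=(\alpha^{\otimes n}\pm\beta^{\otimes n})/\sqrt2$ are then unit vectors. Their fidelity is $|\ip\alpha\beta|^{2n}$, which is at most $1-\eps$ for large $n$.

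Both branches are product states. Summing from the leaves upward therefore bounds the right side of Lemma~\ref{lem:cat} by $(\kappa')^n$ for every tree. By induction over the copies, the complete records of an $N$-copy algorithm on $\psi_+$ and $\psi_-$ have $Q_{1/2}\geq(1-(\kappa')^n)^N$. Their total variation distance is at most $\sqrt{2N(\kappa')^n}$. Certification requires it to be at least $1/3$.
\end{proof}

With Proposition~\ref{prop:pauli}, this completes Theorem~\ref{thm:values}(a).

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:values}(b)]
Take independent Haar-random qubit bases $\{\alpha_i,\beta_i\}$, and let $a=\bigotimes_i\alpha_i$ and $b=\bigotimes_i\beta_i$. Then $\psi_\pm$ are orthonormal. For a fixed $e\in\mathbb{C}^2$ we have $\E|\ip e{\alpha_i}\ip e{\beta_i}|=\frac\pi8\|e\|^2$, and every full tree has $\sum_w\|e_w\|^2=2^n$. So for a tree chosen independently of the target, the right side of Lemma~\ref{lem:cat} at $s=1/2$ has expectation $(\pi/4)^n$. By Jensen's inequality, the complete records of an oblivious $N$-copy algorithm have average total variation distance at most $\sqrt{2N(\pi/4)^n}$. Certifying every target thus requires $N\geq(4/\pi)^n/18$.
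\end{proof}

\subsection{A State That Is Hard for All Short Lists}

We turn to Theorem~\ref{thm:settings}(a). Set
\[
 \gamma=\frac1{128K},\qquad H=\big\lfloor e^{\gamma^2n/64}\big\rfloor,\qquad J=\lceil3K\log_2(513K)\rceil+2.
\]
Note that $H\leq2^{n/4}$ and $J=O(K^2)$. Let $\chi_1,\dots,\chi_H$ be product states with independent Haar-random factors, and let $u_{t,i}$ be the Bloch vector of qubit $i$ of $\chi_t$.

Given a list of at most $K$ axes for each qubit, say that qubit $i$ \emph{separates} the pair $\{t,t'\}$ if $|a\cdot(u_{t,i}-u_{t',i})|\geq\gamma$ for every axis $a$ in its list. Call the pair \emph{exposed} if at least $n/2$ qubits separate it.

\begin{lemma}\label{lem:code}
There is a choice of $\chi_1,\dots,\chi_H$ such that:
\begin{enumerate}
\item[(i)] $\sum_{t\neq t'}|\ip{\chi_t}{\chi_{t'}}|\leq2$;
\item[(ii)] for every choice of lists, there is a set $E\subseteq[H]$ of size at most $2J$ such that all pairs disjoint from $E$ are exposed.
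\end{enumerate}
\end{lemma}
\begin{proof}
The sum in~(i) has expectation at most $H^22^{-n/2}\leq1$, so (i) holds with probability at least $1/2$.

Take a $\gamma/2$-net of the sphere with at most $(1+4/\gamma)^3\leq(513K)^3$ points, and round the lists to it. If qubit $i$ does not separate $\{t,t'\}$, some rounded axis $a$ in its list has $|a\cdot(u_{t,i}-u_{t',i})|<2\gamma$. For fixed rounded lists, this has probability at most $2K\gamma=1/64$, because $a\cdot u_{t,i}$ is uniform on $[-1,1]$. These events are independent across qubits and across disjoint pairs. For one pair, they occur on at least $n/2$ qubits with probability at most $2^n64^{-n/2}=4^{-n}$. So the probability that some lists leave $J$ disjoint pairs unexposed is at most
\[
 (513K)^{3Kn}H^{2J}4^{-nJ}\leq(513K)^{3Kn}2^{-nJ}\leq1/4.
\]
Outside this event, take $E$ to be the vertex set of a maximal matching of unexposed pairs.
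\end{proof}

\subsection{The Lower Bound for $K$ Settings}

\begin{proof}[Proof of Theorem~\ref{thm:settings}(a)]
We prove a bound of $\Omega(e^{\gamma^2n/128}/K)$ copies. If $H<10J$, this quantity is $O(1)$, and the bound holds because at least one copy is needed. So assume $H\geq10J$. With the states from Lemma~\ref{lem:code}, define
\[
 v=\frac1{\sqrt H}\sum_t\chi_t,\qquad\psi=\frac v{\|v\|},\qquad\rho=\frac1H\sum_t\kb{\chi_t}.
\]
By~(i), $|\|v\|^2-1|\leq2/H$, and the Gram matrix of the $\chi_t$ has norm at most $3$. Hence $\bra\psi\rho\ket\psi\leq3/H\leq1/2$.

Fix the lists, the set-aside qubits, and the measurement procedure for one copy. Let $v'$ and $\rho'$ be obtained from $v$ and $\rho$ by deleting the terms indexed by $E$. By~(i), $\|v-v'\|^2\leq(2J+2)/H$, and so
\begin{equation}\label{eq:delete}
 \big\|\kb\psi-\kb{v'}\big\|_1+\|\rho-\rho'\|_1=O\big(\sqrt{J/H}\big).
\end{equation}
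The difference $\kb{v'}-\rho'$ is $1/H$ times a sum of cross terms $\ket{\chi_t}\bra{\chi_{t'}}$ over exposed pairs.

At a qubit separating $\{t,t'\}$, every listed basis gives the two factors outcome distributions at total variation distance at least $\gamma/2$. Their overlap $Q_{1/2}$ is therefore at most $e^{-\gamma^2/8}$. All other measurements, including the final joint one, have overlap at most $1$. At least $n/4$ separating qubits are not set aside. Let $F_w$ be the POVM elements of the whole procedure. Applying Cauchy--Schwarz and summing from the leaves upward gives
\[
 \sum_w|\bra{\chi_{t'}}F_w\ket{\chi_t}|\leq Q_{1/2}(P_{\chi_t},P_{\chi_{t'}})\leq e^{-\gamma^2n/32}\leq H^{-2}.
\]
So the cross terms together contribute at most $1/H$ to the $\ell_1$ distance between the outcome distributions. With~\eqref{eq:delete}, every allowed procedure has $d_{\mathrm{TV}}(P_\psi,P_\rho)=O(\sqrt{J/H})$.

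This bound holds whatever happened on earlier copies. Coupling the two runs copy by copy shows that distinguishing $\psi$ from $\rho$ takes $\Omega(\sqrt{H/J})=\Omega(e^{\gamma^2n/128}/K)$ copies.
\end{proof}

\end{document}
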